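# BORROWING WITHOUT IDENTIFIABILITY: THE RISK OF BAYESIAN SURVIVAL DISTILLATION FOR NEURAL RELATIVE-RISK MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing guarantees for survival distillation assume an identifiable student with nonsingular Fisher information. Neural networks with redundant units satisfy neither condition. We remove both conditions for Bayesian Continuous-Time Survival Distillation (BayCSD), and we allow the teacher to be wrong. For every correctly specified analytic student on a compact parameter box, we determine the leading predictive risk exactly. It equals the target-only risk $\lambda/n$, where $\lambda$ is the learning coefficient, minus an explicit distillation term. For a piecewise-exponential baseline and a neural risk function, a compatible teacher with weight $\eta$ reduces the constant $\lambda$ to at most $\kappa+(\lambda-\kappa)/(1+\gamma\eta)$, uniformly over all $\eta\ge0$. The constants $\kappa$ and $\gamma>0$ do not depend on the network. Every positive weight still helps when the scaled teacher error is below $\gamma(\lambda-\kappa)$. Examples show that this threshold and this reduction factor cannot be improved, and that the covariance ordering known for regular students fails without identifiability.

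## 1 INTRODUCTION

A cohort with few events carries little information about a flexible survival model, and the predictions of an external teacher can supply more. BayCSD (Anonymous, 2027) does this by adding to the target log loss a Kullback–Leibler (KL) discrepancy between teacher and student interval probabilities, with weight $\eta$. Its largest reported gains are for neural students.

The supporting theory covers a narrower class. Proposition 1 of Anonymous (2027) assumes locally identifiable parameters, a positive-definite information matrix $H_R$, a fixed weight, and a teacher that equals the truth. It shows that the fitted parameter has asymptotic covariance

$$H_\eta^{-1}H_RH_\eta^{-1}\preceq H_R^{-1},\qquad H_\eta=H_R+\eta G, \tag{1}$$

where $G$ is the Hessian of the discrepancy. In a network with more units than the truth requires, the true parameters form a singular set and $H_R^{-1}$ does not exist. The posterior need not be asymptotically Gaussian. Borrowing can then move posterior mass between branches of the model, and added curvature alone does not show that prediction improves.

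We make three contributions. First, we give the limit law and exact leading risk of BayCSD without identifiability and under teacher mismatch (Theorem 1). Second, for neural relative-risk students we prove risk bounds that hold uniformly over all weights, including weights that grow with $n$ (Theorem 2). These extend to teachers estimated from data (Corollary 3). Third, we show that the constants are sharp and that the matrix ordering in (1) cannot be retained (Proposition 4).

## 2 RELATED WORK

**Efficiency of KL-based borrowing.** Jeon et al. (2026, Theorem 2.1) obtain the sandwich covariance in (1) for a Bayesian Cox model with a compatible teacher. They allow an infinite-dimensional baseline, which we do not. Wang et al. (2026, Theorem 1) show that CoxKL lowers asymptotic mean squared error over a range of weights under mismatch, assuming positive-definite information. Dempsey & Taylor (2025) obtain James–Stein gains for asymptotically normal M-estimators. All of these analyses concern regular models with Gaussian limits. We know of no earlier comparison of distilled and target-only risk for singular survival students.

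**Singular models.** Watanabe (2009) proved that the ordinary Bayes predictor in an analytic model has risk $\lambda/n+o(1/n)$. The case $\eta=0$ of Theorem 1(a) is his theorem, applied to censored data. Our normal form and volume calculation follow his. So does the combination of a scaling identity with Gaussian integration by parts (Watanabe, 2010). Describing non-identifiable likelihoods through cones of normalized scores follows Dacunha-Castelle & Gassiat (1999) and Fukumizu (2003). Wang & Yang (2026) give finite-sample upper bounds for singular Gibbs posteriors, but upper bounds alone cannot order two procedures of the same rate. What is new here is the effect of the teacher: the risk identity, the uniform control in $\eta$, and the sharp constants.

## 3 SURVIVAL DISTILLATION WITH SINGULAR STUDENTS

### 3.1 Target model and generalized posterior

We observe $n$ independent copies of $O=(Y,\Delta,X)$. Here $Y=T\wedge U$, $\Delta=\mathbb I\{T\le U\}$, and the event time $T$ and censoring time $U$ are independent given $X\in\mathcal X$. The student has hazard $h_\vartheta(t\mid x)$ and survival function $S_\vartheta$. A star marks true quantities. Let $\mathbb B$ be the space of bounded measurable functions on $(0,\tau]\times\mathcal X$ with the supremum norm. We assume the following throughout.

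- **(A1)** $U\le\tau$, and $P(U=\tau\mid X)$ is bounded away from zero.
- **(A2)** $\Theta\subset\mathbb R^d$ is a compact box, and the prior $\pi$ has a positive continuous density on it. Some $\vartheta_0\in\Theta$ has $h_{\vartheta_0}=h_*$, and not every $\vartheta$ gives the true law.
- **(A3)** The map $\vartheta\mapsto\log h_\vartheta\in\mathbb B$ is real analytic near $\Theta$. Alternatively, it is $C^2$, the true parameter is unique and interior, and $H_R\succ0$.

The first alternative in (A3) covers SiLU, tanh and softplus networks of any width and depth on bounded covariates. The second is the regular case.

Fix $0=\tau_0<\dots<\tau_K\le\tau$ and put $\mathcal J_k=(\tau_{k-1},\tau_k]$. The student's interval probabilities are $p_k^\vartheta(x)=1-S_\vartheta(\tau_k\mid x)/S_\vartheta(\tau_{k-1}\mid x)$. A teacher is any family of measurable functions $p^e_k(x)\in[0,1]$. It may depend on $n$ and need not belong to the student model. It is *compatible* if $p^e=p^*$.

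Let $R_n$ be the average negative log likelihood and $d_{\rm B}$ the Bernoulli KL divergence. BayCSD is defined by

$$W_{ik}=\mathbb I[Y_i\ge\tau_k\text{ or }\{\Delta_i=1,\ \tau_{k-1}<Y_i<\tau_k\}],\qquad Q_n(\vartheta)=\frac1n\sum_{i,k}W_{ik}\,d_{\rm B}\{p_k^e(X_i),p_k^\vartheta(X_i)\},$$

$$\Pi_\eta(d\vartheta)\propto e^{-nR_n(\vartheta)-n\eta Q_n(\vartheta)}\pi(d\vartheta),\qquad \overline S_\eta=\int S_\vartheta\,d\Pi_\eta .$$

We write $\widetilde\vartheta_\eta$ for any measurable global minimizer of $R_n+\eta Q_n$.

### 3.2 Predictive risk and teacher error

Let $D(S)$ be the KL divergence from the true law of $O$ to the law obtained by replacing $S_*$ with $S$. This is half the excess predictive deviance. Write $D(\vartheta)=D(S_\vartheta)$ and

$$r_n(\eta)=n\,\mathbb E\,D(\overline S_\eta).$$

The *learning coefficient* $\lambda\in(0,d/2]$ is defined by $\pi\{D\le\varepsilon\}\asymp\varepsilon^\lambda\log^{\ell-1}(1/\varepsilon)$ as $\varepsilon\downarrow0$, for some integer $\ell\ge1$. It equals $d/2$ for regular students.

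We work with the function $v_\vartheta=\log(h_\vartheta/h_*)$ in place of the parameter. For $v\in\mathbb B$ and $b=(b_k(x))_{k\le K}$, define

$$\|v\|^2=\mathbb E\int_0^Yv^2h_*\,dt,\qquad (Av)_k=\frac1{p_k^*}\int_{\mathcal J_k}v\,h_*\,dt,\qquad |b|^2=\mathbb E\sum_kW_k\,p_k^*(1-p_k^*)\,b_k^2 .$$

The inner products of $\|\cdot\|$ and $|\cdot|$ are $(\cdot,\cdot)$ and $[\cdot,\cdot]$. On the tangent space of a regular student, $\|v\|^2$ and $|Av|^2$ are the quadratic forms of $H_R$ and $G$.

The scaled teacher error is

$$b_n=\sqrt n\,\frac{p^e-p^*}{p^*(1-p^*)},\qquad \delta_n=\tfrac12|b_n|^2 .$$

Let $Q=\mathbb EQ_n$, so that $\delta_n$ is the Pearson version of $nQ(\vartheta_0)$. Let $Q^*$ be the same population criterion with $p^*$ as teacher, and set

$$\Psi(\vartheta)=\tfrac12\{Q^*(\vartheta)+Q(\vartheta)-Q(\vartheta_0)\}.$$

Under compatibility, $\Psi=Q\ge0$.

### 3.3 Statistical properties of borrowing

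Appendix A shows that the prior law of $\mu=\sqrt n\,v_\vartheta$, suitably normalized, converges to a measure $\nu$ on a cone in $\mathbb B$. Let $Z$ be the centered Gaussian process on this cone with covariance $(\mu,\mu')$. Given $\eta$ and $\bar b$, write $\langle\cdot\rangle$ for expectation under the probability measure proportional to $e^{-\mathcal H}d\nu$, where

$$\mathcal H(\mu)=\tfrac12\|\mu\|^2+\tfrac\eta2|A\mu|^2-Z(\mu)-[A\mu,\bar b].$$

Put $m=\langle\mu\rangle$.

**Theorem 1 (Exact risk of borrowing without identifiability).** *Fix $M<\infty$. Parts (a) and (b) hold uniformly over weights and teachers with $\eta\le M$ and $\eta^2\delta_n\le M$.*

*(a) The posterior-mean survival function satisfies*

$$r_n(\eta)=\lambda-n\eta\,\mathbb E\int\Psi\,d\Pi_\eta+o(1). \tag{2}$$

*(b) The minimizers satisfy*

$$D(\widetilde\vartheta_\eta)+\eta\Psi(\widetilde\vartheta_\eta)\le\{D(\widetilde\vartheta_\eta)D(\widetilde\vartheta_0)\}^{1/2}+o_P(1/n). \tag{3}$$

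*(c) If $\eta_n\to\eta<\infty$ and $\eta_nb_n\to\bar b$ weakly, then $\sqrt n\int v_\vartheta\,d\Pi_{\eta_n}\Rightarrow m$, and*

$$r_n(\eta_n)\to\tfrac12\mathbb E\|m\|^2=\lambda-\tfrac12\mathbb E\big\langle\eta|A\mu|^2-[A\mu,\bar b]\big\rangle. \tag{4}$$

The theorem covers fixed weights with teacher errors of order $n^{-1/2}$. It also covers an arbitrary fixed teacher with $\eta=O(n^{-1/2})$.

By (4), a compatible teacher strictly lowers the limiting risk for every $\eta>0$, unless $A$ vanishes on the support of $\nu$. For a regular student, $\nu$ is Lebesgue measure on the tangent space. In parameter coordinates $m=H_\eta^{-1}z$ with $z\sim N(0,H_R)$, which recovers the covariance in (1).

Under compatibility, (3) gives $D(\widetilde\vartheta_\eta)+2\eta Q(\widetilde\vartheta_\eta)\le D(\widetilde\vartheta_0)+o_P(1/n)$. This compares the two fits on the same sample. It therefore survives any data-driven choice of $\eta$ from a fixed finite grid.

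We next specialize to *piecewise-exponential (PWE) relative-risk students*,

$$h_\vartheta(t\mid x)=a_j\exp\{f_\theta(x)\}\quad(t\in\mathcal I_j),\qquad \vartheta=(a,\theta),$$

where the intervals $\mathcal I_1,\dots,\mathcal I_J$ partition $(0,\tau]$. For these students we take $\mathcal X$ to be the compact support of $X$. We also assume that $f_\theta$ is continuous in $x$, that $f_\theta(x_{\rm ref})=0$ at a fixed $x_{\rm ref}\in\mathcal X$, and that the true rates $a^*$ are interior to their range. No identifiability of $\theta$ is assumed.

Let $\mathcal V$ consist of the functions $v_1(t)+v_2(x)$ with $v_1$ constant on each $\mathcal I_j$ and $v_2$ continuous. Define

$$\mathcal N=\mathcal V\cap\ker A,\qquad \kappa=\tfrac12\big\{J-\operatorname{rank}\big(\text{length}(\mathcal I_j\cap\mathcal J_k)\big)_{j,k}\big\},\qquad \gamma=\inf_{0\ne v\in\mathcal V,\ v\perp\mathcal N}\frac{|Av|^2}{\|v\|^2}.$$

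None of these depends on the network or the prior.

**Theorem 2 (Gain at every weight).** *For a PWE relative-risk student, $\gamma>0$ and $\dim\mathcal N=2\kappa$. With a compatible teacher, uniformly over $\eta\in[0,\infty)$,*

$$\kappa-o(1)\le r_n(\eta)\le\kappa+\frac{\lambda-\kappa}{1+\gamma\eta}+o(1). \tag{5}$$

*For each $M<\infty$, uniformly over $\eta\in[0,\infty)$ and all teachers with $\delta_n\le M$,*

$$\kappa-o(1)\le r_n(\eta)\le\kappa+\frac{2(\lambda-\kappa)+\eta\delta_n}{2+\gamma\eta}+o(1). \tag{6}$$

Since $r_n(0)\to\lambda$, every positive weight strictly improves on target-only learning when $\limsup\delta_n<\gamma(\lambda-\kappa)$. The floor $\kappa$ comes from baseline directions that the comparison partition cannot see. With a compatible teacher it is attained along every sequence $\eta_n\to\infty$. For the eight baseline pieces and monthly comparisons in the transplant study of Anonymous (2027), the overlap matrix has rank six, so $\kappa=1$.

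Call the partitions *aligned* if $\tau_K=\tau$ and each $\mathcal J_k$ lies within one $\mathcal I_j$. With $\Lambda_k(x)=\int_{\mathcal J_k}h_*\,dt$, put

$$\omega=\min_k\operatorname*{ess\,inf}_x\Big\{\frac{\Lambda_k(x)}{2\sinh(\Lambda_k(x)/2)}\Big\}^2P(U\ge\tau_k\mid U>\tau_{k-1},X=x).$$

This is close to one when each interval carries little event and censoring probability.

**Corollary 3 (Estimated teachers).** *For a PWE relative-risk student with aligned partitions, $\kappa=0$ and $\gamma\ge\omega$. Let the teacher be the target-only posterior-mean survival function of the same model, fitted to $N$ further independent subjects from the target law. Suppose $N/n\to\varrho\in(0,\infty)$. Averaging over both cohorts, uniformly in $\eta\ge0$,*

$$n\,\mathbb ED(\overline S_\eta)\le\lambda\,\frac{2+\eta/(\omega\varrho)}{2+\omega\eta}+o(1).$$

*In particular, every positive weight helps if $\varrho>\omega^{-2}$.*

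Theorem 1 is proved in Appendix B. Theorem 2 and Corollary 3 are proved in Appendix C.

## 4 EXAMPLES

Three explicit students show the limits of these results. Write $r(\eta)=\lim_nr_n(\eta)$.

**Proposition 4 (Sharpness).**

*(a) There is a PWE relative-risk student such that, for every $\delta>\gamma(\lambda-\kappa)$, some teachers with $\delta_n\to\delta$ give $r(\eta)>\lambda$ for all large $\eta$.*

*(b) There are PWE relative-risk students with $\kappa=0$ and arbitrarily large $\lambda$ such that, under compatibility,*

$$\frac{\lambda-1}{1+\gamma\eta}\le r(\eta)\le\frac{\lambda}{1+\gamma\eta}\qquad\text{for all }\eta\ge0 .$$

*(c) There is an analytic student for which a compatible teacher multiplies the asymptotic variance of a linear functional of $\overline S_\eta$ by a factor tending to $2$ as $\eta\to\infty$. For this student, $r(\eta)<\lambda$ for all $\eta>0$, but $r(\eta)\to\lambda$ as $\eta\to\infty$.*

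For regular students with $\kappa=0$, (1) gives the reduction factor $(1+\gamma\eta)^{-2}$. By (3), minimizers keep that factor in the singular case. Part (b) shows that posterior means need not. Part (c) shows that, without identifiability, a perfect teacher can worsen an individual functional and the best weight can be finite. The constructions are in Appendix D.

## 5 DISCUSSION

Compatible borrowing lowers overall predictive risk without identifiability or a Gaussian posterior. For PWE students, the guaranteed gain and the tolerated teacher error depend on the architecture only through $\lambda$.

The results are asymptotic for a fixed, correctly specified student. They require bounded log hazards and a compact parameter box, which the local analysis behind (1) does not. Gaussian and Gamma priors must therefore be truncated, and ReLU networks are not covered. The posterior-risk statements concern weights chosen independently of the target sample. The risk of the posterior mean after WAIC selection remains open.

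## A LOCAL GEOMETRY OF THE STUDENT

Positive constants $c,C$ may change from line to line and never depend on $n$ or the teacher. Let $\mathcal S$ be the closure in $\mathbb B$ of $\{v_\vartheta/\|v_\vartheta\|:\|v_\vartheta\|>0\}$, and let $\mathcal C=\{ts:t\ge0,\ s\in\mathcal S\}$. Put $V(\varepsilon)=\pi\{\|v_\vartheta\|\le\varepsilon\}$. Let $\nu_n$ be the prior law of $\sqrt n\,v_\vartheta$ divided by $V(n^{-1/2})$. Balls $B(\mu,\varepsilon)$ use the supremum norm.

**Lemma 5.** *After all $v_\vartheta$ are set to zero on one $dt\times P_X$-null set, the following hold.*

*(i) $\mathcal S$ is compact with covering numbers $O(\varepsilon^{-d})$, and $\|v_\vartheta\|_\infty\le C\|v_\vartheta\|$.*

*(ii) $V(R\varepsilon)\le CR^{2\lambda}V(\varepsilon)$ for $R\ge1\ge\varepsilon>0$. Moreover, $\nu_n$ converges vaguely on $\mathcal C$ to a nonzero measure $\nu$ with $\nu(tE)=t^{2\lambda}\nu(E)$ for $t>0$.*

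*(iii) Fix $\mu\in\mathcal C$ and $t,\varepsilon>0$. For large $n$,*
$$\nu_n\{B(t\mu,(t+1)\varepsilon)\}\ge c_t\,\nu_n\{B(\mu,\varepsilon)\}.$$
*Also, if $\sqrt n\,v_{\vartheta_n}\to\mu$ along a subsequence, then $\sqrt n\,v_{\vartheta_n'}\to t\mu$ along it for some $\vartheta_n'\in\Theta$.*

**Normal form.** We construct finitely many continuous maps $\phi:[0,1]^d\to\Theta$, whose images cover $\Theta$, such that

$$v_{\phi(u)}=u^\alpha\psi(u),\qquad \pi=\sum_\phi\phi_\#\{w(u)u^\beta du\},\qquad \phi_\#(u^\beta du)\le C\pi. \tag{7}$$

In each chart, $\alpha,\beta$ are multi-indices, $w\ge0$ is continuous, and $\psi$ is Lipschitz into $\mathbb B$ with $\|\psi(u)\|>0$.

In the regular alternative of (A3), take $\phi(u)=\vartheta_0+u_1\{y(u_2,\dots,u_d)-\vartheta_0\}$, where $y$ parametrizes a face of $\Theta$ affinely. Then (7) holds with $u^\alpha=u_1$ and $u^\beta=u_1^{d-1}$.

In the analytic case we use simultaneous resolution of singularities (Hironaka, 1964; Atiyah, 1970; Watanabe, 2009, Chapter 2). Given finitely many nonzero analytic functions near a point, it provides a proper analytic map from a $d$-manifold onto a neighborhood of that point. The map is an isomorphism away from the zeros of the functions. In suitable coordinates about every point of the manifold, each pulled-back function and the Jacobian is a monomial times a nonvanishing analytic function.

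Apply this to $\|v_\vartheta\|^2$ and the affine functions defining $\Theta$. Use compactness and continuous partitions of unity to obtain finitely many small coordinate cubes. Each open orthant of a cube maps either into $\Theta$ or outside it. Keep the former, and rescale their closures to $[0,1]^d$. Change of variables gives the last two relations in (7). The images are compact and have full prior mass, so they cover $\Theta$.

In each cube, $\|v_{\phi(u)}\|^2$ equals $u^{2\alpha}$ times a positive function. Expand $v_{\phi(u)}=\sum_\iota c_\iota u^\iota$ in $\mathbb B$. For every $g\in\mathbb B$, the analytic function $(v_{\phi(u)},g)$ is $O(|u^\alpha|)$. Hence $\|c_\iota\|=0$ unless $\iota\ge\alpha$ coordinatewise. By (A1), these countably many coefficients vanish outside one null set. Setting all $v_\vartheta$ to zero there almost surely changes neither $R_n$ nor $Q_n$. Dividing the series by $u^\alpha$ now gives $\psi$, which proves (7).

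Part (i) follows because $\mathcal S$ is a finite union of Lipschitz images of $[0,1]^d$.

**Volume calculation.** Let $g$ be continuous with compact support on $\mathcal C$. Charts with $\alpha=0$ do not contribute to $\int g(v_\vartheta/\varepsilon)\,d\pi$ for small $\varepsilon$. In any other chart, let $2\lambda'=\min_{\alpha_j>0}(\beta_j+1)/\alpha_j$. Call the $\ell'$ minimizing coordinates critical. Denote the remaining coordinates by $u'$ and their exponents by $\alpha',\beta'$.

Under $\prod_{\rm crit}u_j^{\beta_j}du_j$, the product $y=\prod_{\rm crit}u_j^{\alpha_j}$ has density $c\,y^{2\lambda'-1}\log^{\ell'-1}(1/y)$. Given $y$, the variables $-\alpha_j\log u_j$ are uniform on the simplex with sum $\log(1/y)$. Thus all critical coordinates tend to zero in probability as $y\to0$. Substituting $y=\varepsilon s/(u')^{\alpha'}$ gives

$$\frac{\int g(u^\alpha\psi(u)/\varepsilon)\,w(u)u^\beta du}{\varepsilon^{2\lambda'}\log^{\ell'-1}(1/\varepsilon)}\to c\iint g(s\psi(0,u'))\,w(0,u')\,s^{2\lambda'-1}(u')^{\beta'-2\lambda'\alpha'}ds\,du'.$$

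Dominated convergence applies because $s$ is bounded on the support, every exponent exceeds $-1$, and $\log(1/y)\le\log(1/\varepsilon)+|\log s|$. The limit is homogeneous of degree $2\lambda'$.

Let $\lambda$ be the least $\lambda'$, and let $\ell$ be the largest $\ell'$ among charts attaining it. By (7), $\pi$ is comparable to $\sum\phi_\#(u^\beta du)$. The same calculation with $w=1$ therefore shows that the sum of the dominant limits is nonzero. That sum gives no mass to spheres, so $V(\varepsilon)\sim c\,\varepsilon^{2\lambda}\log^{\ell-1}(1/\varepsilon)$. This proves (ii). Since $D(\vartheta)=\mathbb E\int_0^Y(e^{v_\vartheta}-1-v_\vartheta)h_*\,dt\asymp\|v_\vartheta\|^2$, this $\lambda$ is the learning coefficient.

**Radial comparison.** If $\sqrt n\,u^\alpha\psi(u)$ lies in a fixed bounded set, then some $u_j$ with $\alpha_j>0$ is uniformly $o(1)$. Replace it by $t^{1/\alpha_j}u_j$. For large $n$ the point stays in the cube. The replacement multiplies $u^\alpha$ by $t$, changes $\psi$ by $o(1)$, and scales $u^\beta du$ by the constant $t^{(\beta_j+1)/\alpha_j}$. Summing over the finitely many charts and indices $j$, and using (7), proves (iii). ∎

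## B PROOF OF THEOREM 1

### B.1 Expansions

Write $v=v_\vartheta$ and $\mu=\sqrt n\,v$. Let $\langle\cdot\rangle_n$ denote expectation under $\Pi_\eta$, and put $m_n=\langle\mu\rangle_n$. The posterior of $\mu$ is proportional to $e^{-\mathcal L_n-\eta\mathcal Q_n}d\nu_n$, where

$$\mathcal L_n=n\{R_n(\vartheta)-R_n(\vartheta_0)\},\qquad \mathcal Q_n=n\{Q_n(\vartheta)-Q_n(\vartheta_0)\}.$$

The martingale integral $\sigma_\mu(O)=\Delta\mu(Y,X)-\int_0^Y\mu h_*\,dt$ has mean zero and variance $\|\mu\|^2$. With $Z_n(\mu)=n^{-1/2}\sum_i\sigma_\mu(O_i)$, direct calculation gives

$$\mathcal L_n=-Z_n(\mu)+\sum_i\int_0^{Y_i}(e^v-1-v)h_*\,dt,$$

$$\mathcal Q_n=\sum_{i,k}W_{ik}\big\{d_{\rm B}(p_k^*,p_k^\vartheta)-(p_k^e-p_k^*)(\operatorname{logit}p_k^\vartheta-\operatorname{logit}p_k^*)\big\}(X_i). \tag{8}$$

All student probabilities lie in a compact subinterval of $(0,1)$. Also, $\operatorname{logit}p^\vartheta-\operatorname{logit}p^*=Av+O(\|v\|^2)$ uniformly.

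**Random coefficients.** A uniformly bounded class with polynomial supremum-norm covering numbers is Donsker, and the supremum of its empirical process has all moments bounded in $n$ (van der Vaart & Wellner, 1996, Theorems 2.5.6 and 2.14.9). By Lemma 5(i), $Z_n\Rightarrow Z$ in $C(\mathcal S)$, and $\zeta_n=\sup_{\mathcal S}|Z_n|$ has bounded moments. We extend $Z$ to $\mathcal C$ by positive homogeneity.

Let $B_n=n^{-1}\sum_{i,k}W_{ik}|b_{n,k}(X_i)|$. Its mean is at most $C\sqrt{\delta_n}$, and it averages independent terms bounded by $C\sqrt n$. Hoeffding's inequality gives $\mathbb EB_n^p\le C_p(1+\delta_n)^{p/2}$.

Let $\Omega_n$ be the event that $n^{-1}\sum_i\int_0^{Y_i}s^2h_*\,dt\ge1/2$ for all $s\in\mathcal S$. A finite net and Hoeffding's inequality give $P(\Omega_n^c)\le Ce^{-cn}$.

**Global and local bounds.** On $\Omega_n$, for all $\vartheta$,

$$c\|\mu\|^2-\zeta_n\|\mu\|\le\mathcal L_n\le C\|\mu\|^2+\zeta_n\|\mu\|,\qquad -CB_n\|\mu\|\le\mathcal Q_n\le C\|\mu\|^2+CB_n\|\mu\|. \tag{9}$$

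Uniformly on bounded sets of $\mu$,

$$\mathcal L_n=\tfrac12\|\mu\|^2-Z_n(\mu)+o_P(1),\qquad \mathcal Q_n=\tfrac12|A\mu|^2-[A\mu,b_n]+o_P(1+\sqrt{\delta_n}). \tag{10}$$

The quadratic terms follow from Taylor expansion and the uniform law of large numbers on $\mathcal S$. Up to $O(B_n/\sqrt n)$, the subtracted sum in (8) is $n^{-1}\sum W_{ik}p_k^*(1-p_k^*)b_{n,k}(A\mu)_k$. This has mean $[A\mu,b_n]$ and variance $O(\delta_n/n)$. It is $CB_n$-Lipschitz in $\mu$ for the supremum norm, so a finite net gives uniformity.

**Losses.** The same Taylor expansions give

$$nD(\vartheta)=\tfrac12\|\mu\|^2+O\Big(\frac{\|\mu\|^3}{\sqrt n}\Big),\qquad n\Psi(\vartheta)=\tfrac12\{|A\mu|^2-[A\mu,b_n]\}+O\Big(\frac{\|\mu\|^3+\sqrt{\delta_n}\|\mu\|^2}{\sqrt n}\Big). \tag{11}$$

The likelihood of a new observation under $\overline S_\eta$ is the posterior average of its likelihoods. Write its ratio to the true likelihood as $1+F(O)$. This ratio is bounded above and away from zero. Also $\mathbb E_OF=0$ and $F=\sigma_{m_n}/\sqrt n+O(\langle\|\mu\|^2\rangle_n/n)$. Since $D(\overline S_\eta)=\mathbb E_O\{F-\log(1+F)\}$ and $\|\mu\|\le C\sqrt n$,

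$$nD(\overline S_\eta)=\tfrac12\|m_n\|^2+O(\langle\|\mu\|^3\rangle_n/\sqrt n). \tag{12}$$

### B.2 Posterior limit

Let $\eta\le M$ and $\xi_n=1+\zeta_n+\eta B_n$. On $\Omega_n$, the posterior normalizing constant is at least $e^{-C\xi_n}$, by (9) and $\nu_n\{\|\mu\|\le1\}=1$. For $\|\mu\|\ge C\xi_n$, we have $\mathcal L_n+\eta\mathcal Q_n\ge c\|\mu\|^2$. Lemma 5(ii) then gives $\Pi_\eta(\|\mu\|>R)\le Ce^{-cR^2}$ for $R\ge C\xi_n$. Consequently,

$$\langle\|\mu\|^p\rangle_n\le C_p\xi_n^p\quad\text{on }\Omega_n. \tag{13}$$

Off $\Omega_n$ we use $\|\mu\|\le C\sqrt n$. Thus $\mathbb E\langle\|\mu\|^p\rangle_n$ is bounded for every $p$ when $\eta^2\delta_n\le M$.

Every sequence of weights and teachers in the stated range has a subsequence with $\eta_n\to\eta$ and $\eta_nb_n\to\bar b$ weakly. It suffices to prove (a) and (b) along such subsequences. Weak convergence is uniform on the compact set $A\mathcal S$. By (10), $\mathcal L_n+\eta_n\mathcal Q_n$ therefore differs by $o_P(1)$, uniformly on bounded sets, from $\mathcal H$ with $Z_n$ in place of $Z$.

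Let $g$ be continuous on $\mathcal C$, real- or $\mathbb B$-valued, with polynomial growth. By Lemma 5(ii), $\int ge^{-\mathcal H}d\nu_n\to\int ge^{-\mathcal H}d\nu$ along any sequence of paths converging in $C(\mathcal S)$. The extended continuous mapping theorem and the tail bound from (9) give $\langle g\rangle_n\Rightarrow\langle g\rangle$. In particular, $m_n\Rightarrow m$. By (11), (12) and uniform integrability,

$$r_n(\eta_n)\to\tfrac12\mathbb E\|m\|^2,\qquad n\eta_n\mathbb E\langle\Psi\rangle_n\to\tfrac12\mathbb E\langle\eta|A\mu|^2-[A\mu,\bar b]\rangle. \tag{14}$$

### B.3 Risk identity

Homogeneity gives $\int e^{-\mathcal H(t\mu)}d\nu=t^{-2\lambda}\int e^{-\mathcal H(\mu)}d\nu$. Differentiating at $t=1$ yields

$$\big\langle\|\mu\|^2+\eta|A\mu|^2-Z(\mu)-[A\mu,\bar b]\big\rangle=2\lambda. \tag{15}$$

Let $P_Z(\mu)=e^{-\mathcal H(\mu)}/\int e^{-\mathcal H}d\nu$. For fixed $\mu\ne0$, the process $Z(\cdot)-Z(\mu)(\mu,\cdot)/\|\mu\|^2$ is independent of $Z(\mu)$. One-dimensional Gaussian integration by parts gives

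$$\mathbb E\{Z(\mu)P_Z(\mu)\}=\mathbb E\big[P_Z(\mu)\{\|\mu\|^2-(\mu,m)\}\big].$$

As in (13), $\langle\|\mu\|^p\rangle\le C_p(1+\sup_{\mathcal S}|Z|)^p$. Both integrands are therefore absolutely integrable over $(Z,\mu)$. This justifies the integration by parts for $\nu$-almost every $\mu$, and it permits Fubini's theorem. Integrating against $\nu$ gives

$$\mathbb E\langle Z(\mu)\rangle=\mathbb E\langle\|\mu\|^2\rangle-\mathbb E\|m\|^2.$$

Substitution in (15) proves (4). Then (14) proves (2).

### B.4 Minimizers

The minimized criterion is at most its value at $\vartheta_0$. By (9), $\sqrt n\,v_{\widetilde\vartheta_{\eta_n}}$ and $\sqrt n\,v_{\widetilde\vartheta_0}$ are therefore tight in $\mathcal C$. Pass to a further subsequence and a Skorokhod representation. We may assume that these converge almost surely to $\mu_1$ and $\mu_0$, jointly with $Z_n$ and the suprema of the remainders on bounded sets.

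By Lemma 5(iii), every $t\mu_0$ and $t\mu_1$ with $t>0$ is a limit of feasible points. Hence $t=1$ minimizes $\mathcal H(t\mu_1)$, which gives

$$\|\mu_1\|^2+\eta|A\mu_1|^2-[A\mu_1,\bar b]=Z(\mu_1).$$

Likewise $\|\mu_0\|^2=Z(\mu_0)$. Comparing the target-only criterion at $\mu_0$ and at $t\mu_1$ gives

$$-\tfrac12\|\mu_0\|^2\le\tfrac12t^2\|\mu_1\|^2-tZ(\mu_1)\qquad(t>0).$$

Thus $Z(\mu_1)\le\|\mu_0\|\|\mu_1\|$. Together with (11), this proves (3). ∎

## C PROOFS FOR RELATIVE-RISK STUDENTS

### C.1 The constants

Write $v\in\mathcal V$ as $v_1+v_2$ with $\mathbb Ev_2(X)=0$. Let $\bar v_{1k}$ be the average of $v_1$ over $\mathcal J_k$, weighted by the true baseline hazard. Then $(Av)_k=(\Lambda_k/p_k^*)(\bar v_{1k}+v_2)$. By (A1), $\mathbb E(W_k\mid X)$ is bounded below, so

$$|Av|^2\asymp\sum_k\bar v_{1k}^2+\mathbb Ev_2^2 .$$

Thus $\mathcal N$ consists of the step functions $e$ with $\sum_ja_j^*e_j\,\text{length}(\mathcal I_j\cap\mathcal J_k)=0$ for all $k$. It has dimension $2\kappa$. The step functions form a finite-dimensional space, so the displayed expression is at least $c\operatorname{dist}(v,\mathcal N)^2$. Hence $\gamma>0$.

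### C.2 Moments uniform in the weight

Write $a_j=a_j^*(1+e_j+e'_j)$, with $e\in\mathcal N$ and $e'$ in its Euclidean orthogonal complement. Set

$$\chi=(e',\theta),\qquad \rho=\sqrt n\,(|e'|_2+\|f_\theta-f_*\|_\infty).$$

Then $\mathcal Q_n$ depends only on $\chi$. Evaluation at $x_{\rm ref}$ and Lemma 5(i) give $\|\mu\|\asymp\sqrt n|e|_2+\rho$.

Let $g_k(x)=\log\{\int_{\mathcal J_k}h_\vartheta\,dt/\Lambda_k(x)\}$, which is a constant plus $f_\theta-f_*$. The vector $e'$ is determined by the baseline increments over the $\mathcal J_k$, so $\max_k\|g_k\|_\infty\asymp\rho/\sqrt n$.

Since $f_\theta-f_*=v_{(a^*,\theta)}$, Lemma 5(i) shows that the vectors $g/\max_k\|g_k\|_\infty$ have compact closure in $C(\mathcal X)^K$. On this closure $\mathbb E\sum_kW_kg_k^2$ is positive, because $\mathcal X$ is the support of $X$. It is therefore bounded below. In (8), the Bernoulli divergence is comparable to $g_k^2$ and the logit difference is $O(|g_k|)$. A finite net and Hoeffding's inequality now give

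$$\mathcal Q_n\ge c\rho^2-CB_n\rho\quad\text{for all }\vartheta,$$

outside an event of probability at most $Ce^{-cn}$. Remove that event from $\Omega_n$, work on $\Omega_n$, and put $\xi=1+\zeta_n+B_n$.

Let $\eta\ge1$. Restricting to $\|\mu\|\le1/\eta$, and using (9) and Lemma 5(ii), bounds the normalizing constant below by $c\eta^{-2\lambda}e^{-C\xi}$. Also $\int e^{-\mathcal L_n}d\nu_n\le e^{C\xi^2}$. Hence, for $R$ at least a large constant multiple of $\xi$,

$$\Pi_\eta(\rho>R)\le C\eta^{2\lambda}e^{C\xi^2-c\eta R^2}\le C'e^{-c'R^2},$$

with constants independent of $\eta$.

Given $\chi$, the density of $e$ is proportional to $e^{-\mathcal L_n}$ times the prior density. It does not involve $\eta$. If $\rho\le c\sqrt n$, its domain contains a fixed ball about zero, because $a^*$ is interior. On $\sqrt n|e|_2\le1$, (9) gives $\mathcal L_n\le C(\xi+\rho)^2$. The lower bound in (9) then yields

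$$\Pi_\eta(\sqrt n|e|_2>R\mid\chi)\le Ce^{-cR^2}\qquad\text{for }R\ge C(\xi+\rho). \tag{16}$$

If $\rho>c\sqrt n$, then $\sqrt n|e|_2\le C\rho$ automatically. Combining these bounds, and using (13) for $\eta\le1$, gives

$$\sup_{\eta\ge0}\mathbb E\langle\|\mu\|^p\rangle_n\le C_p(1+\delta_n)^{p/2}\quad\text{for every teacher.} \tag{17}$$

### C.3 Proof of Theorem 2

It suffices to consider sequences with $\eta_n\to\eta\in[0,\infty]$, $\delta_n\to\delta\le M$, and $b_n\to b$ weakly. Then $|b|^2\le2\delta$.

**Directions the teacher cannot see.** Let $P_{\mathcal N}$ be orthogonal projection onto $\mathcal N$ for $(\cdot,\cdot)$. Let $z_n\in\mathcal N$ represent the restriction of $Z_n$ to $\mathcal N$.

For bounded $\rho$ and bounded $\tilde e=\sqrt n\,e$, we have $\mu=\mu_\chi+\tilde e+O(n^{-1/2})$. Here $\mu_\chi$ is the value at $e=0$, and the remainder is a step function. By (10) and uniform continuity of the positive prior density, the conditional log density of $\tilde e$ given $\chi$ is

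$$-\tfrac12\|\mu_\chi+\tilde e\|^2+(z_n,\tilde e)+\text{const}+o_P(1),$$

uniformly on these sets. By (16), the conditional mean of $P_{\mathcal N}\mu$ is thus $z_n+o_P(1)$, uniformly for bounded $\rho$. By (17), $P_{\mathcal N}m_n=z_n+o_P(1)$ and $\mathbb E\|P_{\mathcal N}m_n\|^2\to2\kappa$.

Since $m_n\in\mathcal V$, (12) and the definition of $\gamma$ give

$$\kappa-o(1)\le r_n(\eta_n)\le\kappa+\frac{\mathbb E|Am_n|^2}{2\gamma}+o(1). \tag{18}$$

**Bounded weights.** If $\eta<\infty$, then (2) and (11) give

$$r_n(\eta_n)=\lambda-\tfrac\eta2\mathbb E\langle|A\mu|^2-[A\mu,b_n]\rangle_n+o(1).$$

By Jensen's inequality and (18), $\mathbb E\langle|A\mu|^2\rangle_n\ge2\gamma(r_n-\kappa)-o(1)$. For $b_n=0$, this gives $(1+\gamma\eta)(r_n-\kappa)\le\lambda-\kappa+o(1)$, which is (5). In general, use $[A\mu,b_n]\le\frac12|A\mu|^2+\delta_n$. This gives

$$(1+\gamma\eta/2)(r_n-\kappa)\le\lambda-\kappa+\eta\delta_n/2+o(1),$$

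which is (6).

**Diverging weights.** Let $\eta=\infty$ and $q(\mu)=\frac12|A\mu|^2-[A\mu,b]$. Fix $R,\varepsilon>0$, and consider the compact set

$$E=\{\mu\in\mathcal C:\|\mu\|\le R,\ |A\mu|\ge|b|+\varepsilon\}.$$

For $\mu\in E$, the derivative of $q(t\mu)$ at $t=1$ is $|A\mu|^2-[A\mu,b]>0$. There are therefore $t\in(0,1)$ and $s,\epsilon'>0$ with

$$\inf_{B(\mu,s)}q\ge\sup_{B(t\mu,2s)}q+\epsilon'.$$

Compare the posterior masses of these two balls. By (10) and Lemma 5(iii),

$$\Pi_{\eta_n}\{B(\mu,s)\}\le c_t^{-1}\exp\{O_P(1)-\eta_n(\epsilon'-o_P(1))\}\to0$$

in probability. A finite cover gives $\Pi_{\eta_n}(E)\to0$ in probability. Using (17), let $R\to\infty$ and $\varepsilon\to0$ to obtain $\limsup\mathbb E|Am_n|^2\le|b|^2\le2\delta$.

By (18), $\limsup r_n(\eta_n)\le\kappa+\delta/\gamma$. This is the limit of the upper bound in (6), and of that in (5) when $\delta=0$. ∎

### C.4 Proof of Corollary 3

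With aligned partitions, each $v\in\mathcal V$ takes a value $v_k(x)$ on $\mathcal J_k$ that does not depend on time. The contributions of $(k,x)$ to $|Av|^2$ and $\|v\|^2$ are, respectively,

$$v_k^2\,\mathbb E(W_k\mid x)\,\Lambda_k^2(1-p_k^*)/p_k^*\qquad\text{and}\qquad v_k^2\,P(\Delta=1,Y\in\mathcal J_k\mid x).$$

Both $\mathbb E(W_k\mid x)$ and $P(\Delta=1,Y\in\mathcal J_k\mid x)/p_k^*$ lie between

$$S_*(\tau_{k-1}\mid x)P(U\ge\tau_k\mid x)\qquad\text{and}\qquad S_*(\tau_{k-1}\mid x)P(U>\tau_{k-1}\mid x).$$

Moreover, $\Lambda_k^2(1-p_k^*)/(p_k^*)^2=\{\Lambda_k/(2\sinh(\Lambda_k/2))\}^2\le1$. Hence

$$\omega\|v\|^2\le|Av|^2\le\omega^{-1}\|v\|^2\qquad(v\in\mathcal V). \tag{19}$$

Thus $\kappa=0$ and $\gamma\ge\omega$.

Expanding the teacher's survival ratios gives

$$b_n=(n/N)^{1/2}\{Am_N+O(\langle\|\mu\|^2\rangle_N/\sqrt N)\},$$

where the subscript $N$ refers to the source posterior. By (4) at $\eta=0$, (17) and (19), we have $\mathbb E\delta_n\le\lambda/(\omega\varrho)+o(1)$ and $\sup_n\mathbb E\delta_n^2<\infty$.

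Condition on the source cohort. On $\{\delta_n\le M\}$, apply (6). On its complement, convexity of KL and (17) give $r_n(\eta)\le C(1+\delta_n)$, so the complement contributes $O(1/M)$ on average. Let $n\to\infty$ and then $M\to\infty$. ∎

## D PROOF OF PROPOSITION 4

For (a) and (b), take $U=\tau=\tau_1=1$, $J=K=1$, $h_*=1$, and $a\in[1/2,2]$. Let $X$ be uniform on $\{0,1\}$, let $x_{\rm ref}=0$, and use uniform priors. Then $\mathcal V$ is two-dimensional and $\kappa=0$. The calculation in Appendix C.4 gives $|Av|^2=\gamma\|v\|^2$ on $\mathcal V$, with $\gamma=\{2\sinh(1/2)\}^{-2}$.

**Teacher threshold.** Let $f_\theta(x)=\theta x$ with $\theta\in[-1,1]$, so that $\lambda=1$. Choose $\mu_e\in\mathcal V$ with $\gamma\|\mu_e\|^2=2\delta$. Take $b_n=A\mu_e$, which defines a valid teacher for large $n$. Then $m=(z+\gamma\eta\mu_e)/(1+\gamma\eta)$, with $z$ standard normal on $\mathcal V$. Hence

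$$r(\eta)=\frac{1+\gamma\eta^2\delta}{(1+\gamma\eta)^2}\to\frac\delta\gamma\qquad(\eta\to\infty).$$

The limit exceeds $\lambda$ when $\delta>\gamma\lambda$. This proves (a).

**Reduction factor.** Let $f_\theta(x)=x\sum_{j=1}^L\theta_j^2$ on $[-1,1]^L$, with $L\ge2$. In the coordinates $\mu=y_1+y_2x$, the measure $\nu$ is proportional to $y_2^{L/2-1}dy_1dy_2$ on $y_2>0$. Thus $\lambda=1/2+L/4$.

The limiting posterior density is $e^{-(1+\gamma\eta)\|\mu\|^2/2}$ times a log-concave function. Such a density has covariance at most $(1+\gamma\eta)^{-1}I$ in orthonormal coordinates (Brascamp & Lieb, 1976). By (4),

$$(1+\gamma\eta)\,r(\eta)=\lambda-\tfrac12\gamma\eta\,\mathbb E\langle\|\mu-m\|^2\rangle\in[\lambda-1,\lambda].$$

This proves (b).

**Failure of the covariance ordering.** Take no covariates, $U=\tau=\tau_1=2$, $K=1$, and $h_*=1$. Among functions constant on $(0,1]$ and on $(1,2]$, choose an orthonormal basis $e_0,e_1$ with $Ae_0=0$. Put $g=|Ae_1|^2>0$. Use the uniform prior on $[-2,2]$ and

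$$v_\vartheta=(\vartheta^2-1)\{(1+\vartheta)e_0+(1-\vartheta)e_1\}.$$

The true parameters are $1$ and $-1$, where the derivatives are $4e_0$ and $-4e_1$. Thus $\nu$ is the same multiple of Lebesgue measure on both axes, and $\lambda=1/2$.

With $z_j=Z(e_j)$ and $s=(1+g\eta)^{-1}$,

$$m=\frac{e^{z_0^2/2}\,z_0e_0+s^{3/2}e^{sz_1^2/2}\,z_1e_1}{e^{z_0^2/2}+s^{1/2}e^{sz_1^2/2}}.$$

The variable $(m,e_0)$ has mean zero. At $\eta=0$, symmetry and (4) show that its variance is $1/2$. As $\eta\to\infty$, $m\to z_0e_0$ with $\|m\|\le|z_0|+|z_1|$. Hence that variance tends to $1$, and $r(\eta)\to1/2=\lambda$. For each $\eta>0$, (4) gives $r(\eta)<\lambda$, because $Ae_1\ne0$.

Finally, $\sqrt n\{\overline S_\eta(t)-S_*(t)\}\Rightarrow-e^{-t}\int_0^tm(u)\,du$, jointly at $t=1,2$. These two limits determine $m$ linearly. A fixed linear combination of $\overline S_\eta(1)$ and $\overline S_\eta(2)$, centered and scaled, therefore has limit $(m,e_0)$. This proves (c). ∎
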